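# Pure Exploration with Limited Budget When the Linear Model Only Approximately Orders the Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration in linear bandits when the linear model predicts only the order of the rewards, and only approximately: two arms may be misordered whenever their linear scores are within $2\gamma$. For any compact set of arms in the unit ball of $\mathbb R^d$, we give an algorithm that uses $O(d\log^3(2d/\epsilon))$ noiseless pulls and returns an arm whose score is within $17\sqrt d\,\gamma+\epsilon\|\theta\|$ of the best, where $\theta$ is the unknown parameter. It does not need to know $\gamma$. At any fixed polynomial budget the factor $\sqrt d$ is optimal up to a constant, even if the rewards themselves are within $\gamma$ of linear. Thus an approximately correct order gives the same worst-case robustness as approximately correct values. Subgaussian noise adds an error of $\tilde O(d/\sqrt T)$ at budget $T$, provided the scores are approximately a monotone Lipschitz function of the rewards, and we show that some such condition is necessary. We also show how larger budgets reduce the factor $\sqrt d$ in the noiseless case.

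## 1. Introduction

Features often rank the available options much better than they predict outcomes. A linear score may order advertisements well even though click rates saturate. It may order hyperparameter settings well even though accuracy is far from linear in them. A learner with a limited exploration budget needs only to end with a good choice, so one would hope that errors in the values are harmless when they leave the order nearly intact.

Existing guarantees for misspecified linear bandits do not have this form. Suppose each arm $x\in\mathbb R^d$ has a reward $y_x$ within $\Gamma$ of $\langle\theta,x\rangle$. Regression on an optimal design (Kiefer & Wolfowitz, 1960) finds an arm within $O(\sqrt d\,\Gamma)$ of the best (Lattimore et al., 2020). Alieva et al. (2021) give a fixed-budget algorithm that adapts to unknown $\Gamma$ and unknown noise. They close by asking whether the square-root factor is tight, and whether one can do well whenever the misspecification does not reorder the linear model. The distinction matters. Passing a linear score through a fixed nonlinear increasing function can make $\Gamma$ a constant, and the bound $\sqrt d\,\Gamma$ vacuous, without reordering any arms.

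We answer the second question quantitatively. We assume only that

$$h(y_x)=\langle\theta,x\rangle+\gamma_x,\qquad |\gamma_x|\le\gamma,$$

for an unknown nondecreasing function $h$. The smallest valid $2\gamma$ is the largest score difference that the rewards fail to respect. We always have $\gamma\le\Gamma$, and $\gamma=0$ when nothing is reordered. For arms in the unit ball and a budget $T\ge Cd\log^3(2d/\epsilon)$, our algorithm returns an arm whose score is, with high probability, suboptimal by at most

$$17\sqrt d\,\gamma+\epsilon\|\theta\|+\tilde O\left(\frac{\kappa\sigma d}{\sqrt T}\right).\tag{1}$$

Here $\sigma$ is the noise level and $\kappa$ is the Lipschitz constant of $h$. Without noise, the last term is absent and $h$ may be any nondecreasing function. The algorithm knows none of $h,\gamma,\kappa,\sigma$, and the bound does not depend on the number $n$ of arms.

We show that the first term is optimal up to a constant at every fixed polynomial budget, and that the required budget is optimal up to logarithmic factors. We also show that with noise, the absence of reordering is not sufficient by itself.

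Misspecification has been studied extensively in the additive model. Du et al. (2020) and Lattimore et al. (2020) show that avoiding amplification takes exponentially many pulls. Later work treats top-arm identification (Réda et al., 2021), model selection (Zhu et al., 2022) and kernels (Camilleri et al., 2021; Maran & Szepesvári, 2026). These results all measure errors in value. Unknown monotone transformations are classical in regression (Han, 1987). Kang et al. (2025) study them in bandits, with no reordering and with arms drawn independently from a density.

The closest techniques come from learning with comparisons. Kane et al. (2017) sort a random sample and discard the points whose labels can be inferred from it. Cohen-Addad et al. (2025) adapt this sieve to linear optimization over an arbitrary finite set. Both assume exact comparisons. Both use roughly $d\log n$ of them, which is quadratic in $d$ for exponentially large arm sets. Hopkins et al. (2020) allow random comparison noise in classification. Our reordering is persistent and adversarial, as in the model of Ajtai et al. (2016), which has no features. The difficulty is to stop these errors from growing by more than $\sqrt d$ while pulling only about $d$ arms.

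Our main new tool is a way to update an ellipsoid using only an order. In a sorted list of numbers, the squared consecutive differences sum to at most the squared difference between the endpoints. We may therefore add the consecutive differences of a sorted list of arms to a design matrix, provided we *subtract* the difference between its endpoints. The norm of $\theta$ under this matrix then grows only through reordering and noise. We use this update to shrink any arm set to a short list, and we finish with a robust version of the sieve.

Section 2 states the problem. Sections 3 and 4 give the algorithm and its analysis. Section 5 proves the lower bounds, Section 6 treats larger budgets, and Section 7 lists open questions.

## 2. Problem Statement

The player is given a nonempty compact set $\mathcal A$ in the unit ball of $\mathbb R^d$, possibly infinite. Pulling arm $x$ returns $y_x+\zeta$, where $\zeta$ is mean-zero and $\sigma$-subgaussian conditionally on the past. We write $u(x)=\langle\theta,x\rangle$ for the *score* of $x$ and assume that

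$$h(y_x)=u(x)+\gamma_x,\qquad|\gamma_x|\le\gamma\qquad\text{for all }x\in\mathcal A,\tag{2}$$

where $h:\mathbb R\to\mathbb R$ is nondecreasing. When $\sigma>0$ we also assume that $h$ is $\kappa$-Lipschitz. For example, (2) holds if $y_x=g(u(x)+\gamma_x)$ for an unknown link with $g'\ge1/\kappa$. The additive model is the case $h(t)=t$.

After at most $T$ pulls the player outputs an arm $\hat x$. Its *error* is

$$R=\max_{x\in\mathcal A}u(x)-u(\hat x).$$

We measure error in the score because, for unrestricted $h$, the rewards have no meaningful scale.

For unrestricted $h$, assumption (2) concerns only the order of the rewards. To see this, let

$$I=\sup\{u(x)-u(x'):y_x\le y_{x'}\}$$

be the largest inversion. Assumption (2) implies $I\le2\gamma$. Conversely, (2) holds with $\gamma=I/2$ for the function $h(t)=\sup\{u(x):y_x\le t\}-I/2$, where an empty supremum is read as $\min_xu(x)$.

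We write $\|z\|_G=\sqrt{z^\top Gz}$. For an accuracy parameter $\epsilon\in(0,1]$, set $\ell=\ln(2d/\epsilon)$ and

$$\eta=\frac1{4d},\qquad\lambda=\frac{\epsilon^2}{16d},\qquad s=\left\lceil3d\ln\frac{52}\lambda\right\rceil,$$

$$m=\lceil8s\log_2s\rceil,\qquad J=\left\lceil\log_2\frac2{\sqrt\lambda}\right\rceil,\qquad M=193s+8Jm.$$

Thus $M=O(d\ell^3)$. To *evaluate* an arm is to pull it $N=\lfloor T/M\rfloor$ fresh times and average the results. An arm listed twice is evaluated twice. To *sort* evaluations is to list them in nonincreasing order of their averages, breaking ties arbitrarily.

Our design matrices gradually forget old observations through the map

$$\operatorname{Age}(G)=(1-\eta)G+\lambda I_d.$$

The total weight of past observations is then at most $1/\eta=4d$. This keeps logarithmic factors out of the first term of (1).

## 3. Algorithm

The algorithm first calls `GetShortlist`, which reduces $\mathcal A$ to a set $S$ of fewer than $2^{8J}$ arms. It then repeatedly sorts a sample from $S$ and discards arms that cannot be much better than the best sampled arm.

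To describe the discarded arms, let $c=(c_0,\dots,c_t)$ be any sequence of arms. Put $z_j=c_{j-1}-c_j$ and define

$$V_0=\lambda I_d,\qquad V_j=\operatorname{Age}(V_{j-1}+z_jz_j^\top),\qquad E(c)=\bigcup_{j=0}^t\left\{x:\|x-c_j\|_{V_j^{-1}}\le1\right\}.$$

Call a sample $Z\in S^m$ *representative* if every sequence $c$ of at most $s$ entries of $Z$ with $Z\subseteq E(c)$ satisfies $|S\setminus E(c)|\le|S|/2$. This property does not involve the rewards. Lemma 6 shows that almost all samples have it, so one can be found by exhaustive search without pulling any arm.

```
Algorithm 1  OrdinalExploration
Input: budget T, arms A, accuracy ε.
S ← GetShortlist(A)
for at most 8J rounds, while S is nonempty do
    Choose a representative sample Z ∈ S^m.
    Evaluate and sort Z to obtain a_1, ..., a_m.
    c ← (a_1)
    for i = 2, ..., m do
        Let c_j be the last entry of c.
        if ‖a_i − c_j‖_{V_j^{-1}} > 1 then append a_i to c.
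    end for
    S ← S \ E(c)
end for
Return the arm with the highest average seen in these rounds.
```

In Algorithm 2, distances are measured in $\|\cdot\|_{Q^{-1}}$. A set is *$r$-separated* if all its pairwise distances exceed $r$.

```
Algorithm 2  GetShortlist(A)
Q ← λI
loop
    P_0 ← a maximal 1-separated subset of A
    for j = 1, ..., J do
        P_j ← a maximal 2^j-separated subset of P_{j−1}
        Give each point of P_{j−1} a parent in P_j within distance 2^j.
    end for
    if at no level do 193 points share a parent then return P_0
    Take 193 points of some P_{j−1} that share a parent, and set r ← 2^{j−1}.
    Evaluate and sort them to obtain a_0, ..., a_192.
    z_i ← a_{i−1} − a_i for i = 1, ..., 192
    f ← a_0 − a_192
    Q ← Age( Q − f fᵀ/(32r²) + Σ_i z_i z_iᵀ/(64r²) )
end loop
```

**Theorem 1.** *Assume (2) and let $T\ge M$. Then `OrdinalExploration` makes at most $T$ pulls. If $\sigma=0$, it always satisfies*

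$$R\le17\sqrt d\,\gamma+\epsilon\|\theta\|.$$

*If $\sigma>0$ and $h$ is $\kappa$-Lipschitz, then for every $\tau>0$,*

$$\mathbb P\left[R\ge17\sqrt d\,\gamma+\epsilon\|\theta\|+\tau\right]\le2^{M/2}\exp\left(-\frac{T\tau^2}{200\,\kappa^2\sigma^2M}\right).$$

*If each $Z$ is instead drawn uniformly from $S^m$, both statements hold with an additional failure probability of at most $e^{-s}\le(\epsilon/(2d))^{3d}$. For $n$ arms, this version uses a number of arithmetic operations polynomial in $n$, $d$ and $T$.*

The algorithm uses none of $\theta$, $h$ and $\gamma$, so the theorem applies to every representation (2) of the rewards. It has the following consequences for the rewards themselves.

**Corollary 2.** *In the setting of Theorem 1, with representative samples:*

*(a) Suppose the score of $x^*$ exceeds every other score by at least $\Delta>17\sqrt d\,\gamma+\epsilon\|\theta\|$. Then $x^*$ is the unique arm of highest reward. It is always returned if $\sigma=0$. Otherwise the mistake probability is at most*

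$$2^{M/2}\exp\left(-\frac{T(\Delta-17\sqrt d\,\gamma-\epsilon\|\theta\|)^2}{200\,\kappa^2\sigma^2M}\right).$$

*(b) If $\sigma=0$ and $|y_x-u(x)|\le\Gamma$ for all $x$, then $\sup_xy_x-y_{\hat x}\le2\Gamma+17\sqrt d\,\gamma+\epsilon\|\theta\|$.*

*Proof.* In (a), $\Delta>2\gamma$ gives $h(y_{x^*})>h(y_x)$, and so $y_{x^*}>y_x$, for every $x\ne x^*$. A mistake implies $R\ge\Delta$. In (b), the reward gap is at most $R+2\Gamma$. □

Part (b) shows that only the reordering is multiplied by $\sqrt d$. The additive misspecification enters with coefficient two.

Part (a) can be compared with the bound of Alieva et al. (2021), whose exponent in terms of the smallest gap is of order $T(\Delta-O(\sqrt d)\Gamma)^2/(\sigma^2d\log n)$. We replace $\Gamma$ by $\gamma$ and $\log n$ by $\ell^3$. In exchange we pay for $\kappa$ and for the prefactor $2^{M/2}$, so their bound remains better for nearly linear rewards on small arm sets.

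For constant $\kappa\sigma$, our noise term falls below $\tau$ with probability $1-\delta$ after $\tilde O((d^2+d\log(1/\delta))/\tau^2)$ pulls. Both terms are needed in the worst case, even for exactly linear rewards (Wagenmaker et al., 2022; Mannor & Tsitsiklis, 2004).

For the analysis, consider an evaluation of arm $x$ with average $\hat y$. Define its *value* $v=h(\hat y)$ and its *perturbation* $\xi=h(\hat y)-h(y_x)$, so that

$$v=u(x)+\gamma_x+\xi.\tag{3}$$

The values are unobserved, but they are nonincreasing along any sorted list. Let $\Xi$ be the Euclidean norm of the vector of all perturbations in the run. Our first lemma describes what a sorted list says about $\theta$.

**Lemma 3.** *Let $a_0,\dots,a_K$ be sorted evaluations with values $v_i$ and perturbations $\xi_i$, and let $z_i=a_{i-1}-a_i$. If $w_i\in[0,1]$ and $\sum_iw_i\le W$, then*

$$\Big(\sum_{i=1}^Kw_i\langle\theta,z_i\rangle^2\Big)^{1/2}\le v_0-v_K+2\sqrt W\gamma+2\Big(\sum_{i=0}^K\xi_i^2\Big)^{1/2}.$$

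*Proof.* By (3),

$$\langle\theta,z_i\rangle=(v_{i-1}-v_i)-(\gamma_{a_{i-1}}-\gamma_{a_i})-(\xi_{i-1}-\xi_i).$$

Apply the triangle inequality in the weighted Euclidean norm. The first sequence is nonnegative, so its norm is at most its sum $v_0-v_K$. The entries of the second are at most $2\gamma$ in absolute value. The third has norm at most $2(\sum_i\xi_i^2)^{1/2}$. □

The next lemma is a variant of the usual determinant argument (Abbasi-Yadkori et al., 2011). We use it in both stages.

**Lemma 4.** *Let $G_0=\lambda I_d$. For $i=1,\dots,t$, let $G_i=\operatorname{Age}(B_i)$, where $B_i\succ0$ satisfies*

$$\det B_i\ge2\det G_{i-1},\qquad\operatorname{tr}B_i\le\operatorname{tr}G_{i-1}+12.$$

*Then $t<s$.*

*Proof.* Since $(1-\eta)^d\ge3/4$, we have $\det G_i\ge\frac32\det G_{i-1}$. Since $d\lambda\le1$, we also have $\operatorname{tr}G_i\le(1-\eta)\operatorname{tr}G_{i-1}+13$, and induction gives $\operatorname{tr}G_i\le52d$. By the arithmetic–geometric mean inequality,

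$$(3/2)^t\lambda^d\le\det G_t\le52^d.$$

The claim follows because $1/\ln(3/2)<3$. □

We now show that discarding $E(c)$ is safe.

**Lemma 5.** *In every round of Algorithm 1, the sequence $c$ has at most $s$ entries and $Z\subseteq E(c)$. Moreover, every $x\in E(c)$ satisfies*

$$u(x)\le u(\hat x)+(4\sqrt d+2)\gamma+4\Xi+\tfrac\epsilon2\|\theta\|.$$

*Proof.* Each sampled arm is either appended to $c$ or lies in the ellipsoid around its current last entry, so $Z\subseteq E(c)$. When $c_j$ is appended, $\|z_j\|_{V_{j-1}^{-1}}>1$ and $\|z_j\|\le2$. Adding $z_jz_j^\top$ therefore at least doubles the determinant and adds at most $4$ to the trace. Lemma 4 bounds the length of $c$.

Unrolling the recursion gives

$$V_j\preceq\sum_{i=1}^j(1-\eta)^{j-i+1}z_iz_i^\top+4d\lambda I_d,$$

where $4d\lambda=\epsilon^2/4$. The sequence $c$ is sorted. Let $v_i$ be the value of $c_i$. Lemma 3 with $W=4d$ gives

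$$\|\theta\|_{V_j}\le v_0-v_j+4\sqrt d\,\gamma+2\Xi+\tfrac\epsilon2\|\theta\|.$$

If $\|x-c_j\|_{V_j^{-1}}\le1$, then Cauchy–Schwarz and (3) give

$$u(x)\le u(c_j)+\|\theta\|_{V_j}\le v_j+\gamma+\Xi+\|\theta\|_{V_j}.$$

The unknown value $v_j$ cancels when we combine the last two displays. Finally, $\hat x$ had an average at least as high as that of $c_0$, so $v_0\le u(\hat x)+\gamma+\Xi$. □

Representative samples exist by a sample compression argument (Littlestone & Warmuth, 1986).

**Lemma 6.** *For any finite nonempty $S$, a uniformly random $Z\in S^m$ is representative with probability at least $1-2^{-m/2}$.*

*Proof.* Fix a sequence of $t\le s$ positions of $Z$ and condition on the entries there. This determines $c$. If $E(c)$ misses more than half of $S$, the other entries all fall in $E(c)$ with probability at most $2^{-(m-t)}$. By a union bound, the failure probability is at most

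$$2^{-m}\sum_{t=1}^s(2m)^t\le2^{1-m}(2m)^s.$$

Since $s\ge21$, we have $2m\le s^3$, and hence $(2m)^s\le2^{3m/8}$. The claim follows because $m\ge8$. □

These lemmas, together with Theorem 7 in the next section, give the main result.

*Proof of Theorem 1.* By Theorem 7, `GetShortlist` makes at most $193s$ evaluations, so the whole run makes at most $M$. The shortlist has fewer than $2^{8J}$ arms, and each round at least halves it. Every shortlisted arm is therefore eventually discarded. Adding the bounds of Theorem 7 and Lemma 5 gives

$$R\le(15\sqrt d+2)\gamma+\epsilon\|\theta\|+5\Xi\le17\sqrt d\,\gamma+\epsilon\|\theta\|+5\Xi.\tag{4}$$

If $\sigma=0$, then $\Xi=0$.

Otherwise, let $\bar\zeta_e$ be the average noise in the $e$th evaluation, with $\bar\zeta_e=0$ if that evaluation does not occur. Conditionally on the earlier evaluations, $\bar\zeta_e$ is $\sigma/\sqrt N$-subgaussian. For an independent standard Gaussian $g$, we have conditionally

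$$\mathbb E\exp\left(\frac{N\bar\zeta_e^2}{4\sigma^2}\right)=\mathbb E\exp\left(g\sqrt{\frac N2}\,\frac{\bar\zeta_e}\sigma\right)\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Since $\Xi^2\le\kappa^2\sum_{e\le M}\bar\zeta_e^2$, iterated conditioning and Markov's inequality give

$$\mathbb P[5\Xi\ge\tau]\le2^{M/2}\exp\left(-\frac{N\tau^2}{100\kappa^2\sigma^2}\right).$$

Now use $N\ge T/(2M)$ and (4).

With random samples, (4) holds unless some sample is not representative. By Lemma 6 this has probability at most $8J\,2^{-m/2}\le e^{-s}$, using $J\le s$ and $m\ge32s$. Maximal separated subsets of a finite set can be built greedily, which gives the running time. □

## 4. Analysis of `GetShortlist`

The subroutine looks for many arms whose pairwise distances are all comparable. Sorting them produces many consecutive differences, each nearly as long as the difference between the endpoints. The update then increases the determinant of $Q$, while Lemma 3 controls $\|\theta\|_Q$. When no such group is found, the nested nets have bounded branching, so the finest net is small.

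The use of a changing norm recalls the rescaled perceptron (Dunagan & Vempala, 2008). Cohen-Addad et al. (2025) group solutions by learning a subspace from exact ties, in the case of bounded integer weights. Here no tie is ever observed, and the negative term in the update takes its place.

**Theorem 7.** *Assume (2). `GetShortlist` makes at most $193s$ evaluations and returns a set $P_0\subseteq\mathcal A$ with $|P_0|\le192^J<2^{8J}$. For every $x\in\mathcal A$ there is $p\in P_0$ with*

$$|u(x)-u(p)|\le11\sqrt d\,\gamma+\Xi+\tfrac\epsilon2\|\theta\|.$$

*Proof.* **Number of updates.** Suppose $Q\succeq\lambda I_d$, as is true initially. The selected points are $r$-separated and lie within $2r$ of their parent. Hence $\|z_i\|_{Q^{-1}}>r$ and $\|f\|_{Q^{-1}}\le4r$. Put

$$B^-=Q-\frac{ff^\top}{32r^2},\qquad B=B^-+\frac1{64r^2}\sum_{i=1}^{192}z_iz_i^\top.$$

Since $\|f\|_{Q^{-1}}^2/(32r^2)\le1/2$, we have $Q/2\preceq B^-\preceq Q$. The subtracted matrix has rank one, so also $\det B^-\ge\frac12\det Q$. In particular $B\succ0$, and the next matrix $\operatorname{Age}(B)$ is again at least $\lambda I_d$.

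For positive semidefinite $H$ we have $\det(I_d+H)\ge1+\operatorname{tr}H$. Together with $(B^-)^{-1}\succeq Q^{-1}$, this gives

$$\det B\ge\det B^-\left(1+\frac1{64r^2}\sum_i\|z_i\|^2_{Q^{-1}}\right)\ge\frac12\left(1+\frac{192}{64}\right)\det Q=2\det Q.$$

Since $r\ge1$ and $\|z_i\|\le2$, we also have $\operatorname{tr}B\le\operatorname{tr}Q+12$. By Lemma 4 there are fewer than $s$ updates, each using $193$ evaluations.

**Size of the shortlist.** The diameter of $\mathcal A$ in $\|\cdot\|_{Q^{-1}}$ is at most $2/\sqrt\lambda\le2^J$, so $|P_J|=1$. At termination $|P_{j-1}|\le192|P_j|$ for every $j$. Thus $|P_0|\le192^J$.

**Norm of $\theta$.** Consider one update, and let $e$ be the Euclidean norm of its $193$ perturbations. By (3), $v_0-v_{192}\le|\langle\theta,f\rangle|+2\gamma+2e$. Lemma 3 with unit weights, and the bound $2+2\sqrt{192}<30$, give

$$\Big(\sum_i\langle\theta,z_i\rangle^2\Big)^{1/2}\le|\langle\theta,f\rangle|+30\gamma+4e.$$

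Squaring yields

$$\sum_i\langle\theta,z_i\rangle^2\le2\langle\theta,f\rangle^2+2(30\gamma+4e)^2.$$

The negative term in the update cancels the first term on the right. Therefore

$$\|\theta\|_B^2\le\|\theta\|_Q^2+\frac{(30\gamma+4e)^2}{32r^2}\le\|\theta\|_Q^2+(5.5\gamma+e)^2.$$

Suppose there are $t$ updates, with perturbation norms $e_1,\dots,e_t$. Unrolling the recursion, the final matrix satisfies

$$\|\theta\|_Q^2\le\sum_{i=1}^t(1-\eta)^{t-i+1}(5.5\gamma+e_i)^2+4d\lambda\|\theta\|^2.$$

The weights are at most one and sum to at most $4d$, and $\sum_ie_i^2\le\Xi^2$. The triangle inequality gives

$$\|\theta\|_Q\le11\sqrt d\,\gamma+\Xi+\tfrac\epsilon2\|\theta\|.$$

By maximality of $P_0$, every $x\in\mathcal A$ has some $p\in P_0$ with $\|x-p\|_{Q^{-1}}\le1$. Cauchy–Schwarz completes the proof. □

## 5. Lower Bounds

We first show that the factor $\sqrt d$ is necessary, and that a restriction on $h$ is necessary under noise. The argument hides one good arm among nearly orthogonal ones, following Du et al. (2020) and Lattimore et al. (2020). Using the polynomial construction of DeVore (2007) in place of random vectors avoids a logarithmic loss. All algorithms in this section may be randomized.

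**Theorem 8.** *Let $r\ge1$ be an integer, $d\ge16r^2$, $\Gamma>0$ and $T+1\le\frac12(d/4)^{(r+1)/2}$. There is a finite arm set on which the following hold for every algorithm with budget $T$.*

*(a) Some noiseless instance with $h(t)=t$, $\gamma=\Gamma$ and $\|\theta\|\le\sqrt d\,\Gamma$ has $R\ge\sqrt d\,\Gamma/(4r)$ with probability at least $1/2$.*

*(b) For Gaussian noise with any $\sigma>0$, some instance with $\gamma=0$ and $|y_x-u(x)|\le\Gamma$ for all $x$ has $R\ge\sqrt d\,\Gamma/(4r)$ with probability at least $1/3$. Its function $h$ has Lipschitz constant $\max(1,3\Gamma\sqrt T/\sigma)$.*

*Proof.* Choose a prime $p$ with $\sqrt d/2\le p\le\sqrt d$, so that $p\ge2r$. For each polynomial $q$ over $\mathbb F_p$ of degree at most $r$, let $x_q\in\mathbb R^{p^2}\subseteq\mathbb R^d$ be $p^{-1/2}$ times the indicator of its graph. This gives $n=p^{r+1}\ge2(T+1)$ unit vectors. Distinct polynomials agree at no more than $r$ points, so the pairwise inner products lie in $[0,r/p]$.

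Let $\beta=\Gamma p/r$. In instance $q$, set $\theta=\beta x_q$, give $x_q$ reward $\beta$, and give every other arm reward zero. The other scores lie in $[0,\Gamma]$, so (2) holds with $h(t)=t$ and $\gamma=\Gamma$. Any output other than $x_q$ has error at least $\beta-\Gamma\ge\beta/2\ge\sqrt d\,\Gamma/(4r)$.

Run the algorithm with all mean rewards equal to zero. It pulls or outputs at most $T+1$ arms, so some $x_q$ is among them with probability at most $1/2$. The run on instance $q$ can be coupled to this run until $x_q$ is pulled. This proves (a), and the same argument applies under Gaussian noise.

For (b), take the resulting $q$ and let $\kappa=\max(1,3\Gamma\sqrt T/\sigma)$. Change the reward of each $x\ne x_q$ to $u(x)/\kappa$. Now (2) holds with $\gamma=0$ and $h(t)=\min(\kappa t,\beta)$, and the rewards remain within $\Gamma$ of the scores. No mean moves by more than $\Gamma/\kappa$. By the chain rule for relative entropy and Pinsker's inequality, the law of the run changes in total variation by at most $\Gamma\sqrt T/(2\kappa\sigma)\le1/6$. □

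Combining part (a) with Theorem 1 at $\epsilon=\gamma$ determines the minimax error.

**Corollary 9.** *Let $r\ge1$ be an integer, $d\ge16r^2$ and $0<\gamma\le d^{-1/2}$. Suppose $M\le T\le\frac12(d/4)^{(r+1)/2}-1$, where $M$ is computed with $\epsilon=\gamma$. For noiseless instances with $\|\theta\|\le1$, the minimax expected error on the worst arm set lies between*

$$\frac{\sqrt d\,\gamma}{8r}\qquad\text{and}\qquad18\sqrt d\,\gamma.$$

*This holds both when $h$ is known to be the identity and when it is an arbitrary unknown nondecreasing function.*

With exactly linear rewards and no noise, $d$ pulls identify the best arm. An unknown $h$ makes a dependence on $\epsilon$ unavoidable. We prove this with the Ramsey method for reducing to order-based algorithms (Moran et al., 1985).

**Theorem 10.** *Let $d\ge2$ and $0<\epsilon<1/2$. There is a finite arm set with the following property. If an algorithm with budget $T$ achieves $R\le\epsilon$ with probability at least $1/2$ on every noiseless instance with $\gamma=0$ and $\|\theta\|=1$, then*

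$$T!\ge\tfrac12(2\epsilon)^{-(d-1)/2}.$$

*Proof.* Let $\{x_1,\dots,x_n\}$ be a maximal set of unit vectors with pairwise distances greater than $\sqrt{2\epsilon}$. Balls of that radius around these points cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-1}$. Hence $n\ge(2\epsilon)^{-(d-1)/2}$. If $\theta=x_i$, only $x_i$ has error at most $\epsilon$.

We may assume that $T<n$ and that the algorithm pulls exactly $T$ distinct arms. Let $p(a,i\mid w)$ be the probability that it pulls the sequence $a$ and outputs $x_i$ when fed the responses $w$. For each $w$ these probabilities sum to one.

Fix $\delta>0$. For a set $U$ of $T$ positive integers and a permutation $\pi$, let $U_\pi$ list $U$ in the order pattern $\pi$. Color $U$ by the table of all numbers $\lfloor p(a,i\mid U_\pi)/\delta\rfloor$. There are finitely many colors. By Ramsey's theorem, some set $W$ of $n$ positive integers has all its $T$-subsets of the same color. Fix one such subset $U$.

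In instance $i$, set $\theta=x_i$ and assign the elements of $W$ as rewards in order of score, breaking ties arbitrarily. This instance has $\gamma=0$. Each pull sequence $a$ receives a $T$-subset of $W$ in some order pattern. The success probability is therefore at most

$$\sum_\pi\sum_ap(a,i\mid U_\pi)+n^T\delta.$$

Summing over $i$ gives $n/2\le T!+n^{T+1}\delta$. Let $\delta\to0$. □

Thus $T\ln T\ge\frac{d-1}2\ln\frac1{2\epsilon}-\ln2$, and the budget $M$ is optimal up to logarithmic factors.

## 6. Larger Budgets

In the additive model, larger budgets reduce the amplification, by Barvinok's (2014) approximation of convex bodies through tensor powers. The same improvement is available when only the order is approximately correct. We apply the tensor power to *differences* of arms, so the cancellation in Lemma 5 is preserved.

**Theorem 11.** *Assume (2) with $\sigma=0$. For every integer $k\ge1$ there is a deterministic algorithm that makes $O\big(dk^2\ell^3\binom{d+k-1}k\big)$ pulls and satisfies*

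$$R\le9\sqrt{1+d/k}\;\gamma+\epsilon\|\theta\|.$$

*It requires no knowledge of $h$ or $\gamma$.*

*Proof.* Let $D=\binom{d+k-1}k$ be the dimension of the space of symmetric $k$-tensors. Put $\phi(z)=(z/2)^{\otimes k}$ and $\Theta=(2\theta)^{\otimes k}$. For a difference $z$ of two arms, $\|\phi(z)\|\le1$ and $\langle\Theta,\phi(z)\rangle=\langle\theta,z\rangle^k$.

In place of the shortlist, take a Euclidean $\epsilon/2$-net $S\subseteq\mathcal A$ of size at most $(1+4/\epsilon)^d$. Run the rounds of Algorithm 1 until $S$ is empty, with one pull per evaluation. Apply $\phi$ to every difference of arms that appears in $V_j$, in $E(c)$ and in the test for appending an arm. Use the parameters

$$\eta=\frac1{4D},\qquad\lambda=\frac{(\epsilon/4)^{2k}}{4D},\qquad s=\left\lceil3D\ln\frac{52}\lambda\right\rceil,\qquad m=\lceil8s\log_2s\rceil.$$

Since $D\lambda\le1$ and $s\ge21$, the proofs of Lemmas 4 and 6 apply in dimension $D$. Each round therefore at least halves $S$, and there are $O(d\ell)$ rounds. Since $D\le d^k$, we have $m=O(Dk^2\ell^3)$. This gives the number of pulls.

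Suppose $x$ is discarded because $\|\phi(x-c_j)\|_{V_j^{-1}}\le1$. With $w_i=(1-\eta)^{j-i+1}$, Cauchy–Schwarz gives

$$\langle\theta,x-c_j\rangle^{2k}\le\|\Theta\|_{V_j}^2\le\sum_{i=1}^jw_i\langle\theta,z_i\rangle^{2k}+\left(\tfrac\epsilon2\|\theta\|\right)^{2k}.$$

Decompose $\langle\theta,z_i\rangle$ as in Lemma 3, and apply the triangle inequality in the weighted $2k$-norm. Since $w_i\le1$ and $\sum_iw_i\le4D$,

$$|u(x)-u(c_j)|\le v_0-v_j+2(4D)^{1/(2k)}\gamma+\tfrac\epsilon2\|\theta\|.$$

As before, $u(c_j)\le v_j+\gamma$ and $v_0\le u(\hat x)+\gamma$. Adding the error $\epsilon\|\theta\|/2$ of the net yields

$$R\le\big(2+2(4D)^{1/(2k)}\big)\gamma+\epsilon\|\theta\|.$$

Finally, $D\le(e(1+d/k))^k$ and $2+4\sqrt e<9$. □

For $k\le d$, an amplification of order $\sqrt{d/k}$ thus costs $\ell^3\exp(O(k\log(ed/k)))$ pulls. Lattimore et al. (2020) show that, up to a constant factor, $\exp(\Omega(k))$ pulls are necessary even in the additive model. The two exponents differ by a factor $\log(ed/k)$.

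## 7. Conclusion

We have shown that a linear model need only order the arms approximately to support pure exploration with a budget nearly linear in the dimension. Without noise, and at polynomial budgets, the worst-case price is $\Theta(\sqrt d)$ times the largest inversion, however nonlinear the rewards are. With noise, the guarantee persists when the scores are approximately a monotone Lipschitz function of the rewards, and it can fail when the Lipschitz constant is unrestricted.

Several questions remain. Our upper and lower bounds on the budget differ by logarithmic factors. Our algorithm is either deterministic or polynomial-time, and we do not know how to make it both. Its running time is polynomial in the number of arms, so an efficient version for implicitly described arm sets would need further ideas.
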